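# A Short Proof of Finite VC Dimension for Sigmoidal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Macintyre and Sontag proved that a feedforward network has finite VC dimension whenever its activations are first-order definable from the exponential and restricted analytic functions. This paper proves their theorem, in the same generality, from three textbook facts: the Noetherian property of convergent power series, the implicit function theorem, and the existence of saturated models. Order-minimality is proved along the way. No theorem on quantifier elimination, model completeness or cell decomposition is used.

## 1 Introduction

A feedforward network is an acyclic circuit whose gates combine polynomials with a nonlinear "activation" such as $1/(1+e^{-x})$. When the wiring is fixed and the weights vary, the signs of the outputs form a class of concepts. Distribution-free learning of this class requires its Vapnik-Chervonenkis (VC) dimension to be finite. Macintyre and Sontag [16] established finiteness, with no bounds on weights or inputs, for all activations definable in the real field with exponentiation and restricted analytic functions.

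Their argument combines two substantial theorems. One is the order-minimality of that structure, proved in [20, 21] after Wilkie's work [22]. The other is Laskowski's theorem [14] that order-minimality implies finite VC dimension. Recent treatments such as [13] still take order-minimality as given. Karpinski and Macintyre [11] obtain explicit polynomial bounds, but those bounds concern the narrower case of Pfaffian activations.

The shortest complete route known to us passes through van den Dries, Macintyre and Marker [20]; see [10] for a recent exposition. It has six stages:

1. quantifier elimination for restricted analytic functions [9];
2. valuation theory of the resulting models, through embeddings in generalized power series fields;
3. quantifier elimination with exp and log;
4. a Hardy field argument for order-minimality;
5. uniform finiteness, through cell decomposition [12];
6. the reduction from many variables to one [14].

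The first five can be replaced by the preparation theorems of Lion and Rolin [15], recently sharpened in [6]. Those theorems have long proofs of their own.

We organize the proof around one extension statement, Proposition 4.6. Informally, it says that a partial isomorphism respecting power series, exp and log can be extended by *any* pair of elements that respects the order. A direct calculation with series (Proposition 4.4) supplies what is needed from stages 1 and 2, without even Tarski's theorem or the theory of real closed fields. Because the pair is arbitrary, a pigeonhole argument replaces stages 4 and 5. Stage 6 is replaced by the fact that finitely many pairwise intersecting intervals share a point.

Several ingredients are borrowed, although all are proved here. The two constructions of Section 4.4 adapt stage 3, that is, Section 4 of [20], which builds on Ressayre [18]. Lemma 4.1 is a one-variable form of a lemma in [9]. The two cases of Proposition 4.4 correspond to the intervals and annuli of Cluckers, Lipshitz and Robinson [7]; see [4] for related work on valued fields. The splitting of a series in $t$ and $1/t$ occurs in [7, 15]. The removal of a subleading coefficient is the classical Tschirnhaus device, used for instance in [5]. The final count follows the pattern of cylindrical decomposition [8]; compare [1]. Our contribution is the short route through these ideas.

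## 2 Feedforward Networks

A *restricted analytic* (RA) function vanishes outside a cube $[-k,k]^l$ and agrees on the cube with a function analytic in a neighborhood of it. Let $\mathbf R$ be the ordered field of reals, with symbols for exp, for all RA functions, and for all real constants. *Formula* means first-order formula in this language, with quantifiers allowed. A function is *definable* ("exp-RA definable" in [16]) if some formula defines its graph in $\mathbf R$.

**Definition 2.1** Let $\Sigma$ be a set of functions $\mathbb R\to\mathbb R$. An *architecture* $\mathcal A$ over $\Sigma$, with weights $w\in\mathbb R^r$ and inputs $x\in\mathbb R^m$, is a finite directed acyclic graph of computation nodes, one of which is the output. Node $j$ carries an activation $\sigma_j\in\Sigma$. Its value $f_j(w,x)$ is a fixed polynomial in $w$, $x$, and the quantities $\sigma_i(f_i(w,x))$ for the predecessors $i$ of $j$. The value of the output node is the *behavior* $\beta_{\mathcal A}(w,x)$. □

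Compositions of definable functions are definable. Hence $\beta_{\mathcal A}$ is definable if all members of $\Sigma$ are.

## 3 Statements of Main Results

### 3.1 Vapnik-Chervonenkis Dimension

A finite set $S\subseteq\mathbb R^m$ is *shattered* by $\mathcal A$ if each of its subsets equals $\{x\in S\mid\beta_{\mathcal A}(w,x)>0\}$ for some $w$. We write $\mathrm{VC}(\mathcal A)$ for the supremum of the sizes of shattered sets. The following is Theorem 1 of [16].

**Theorem 1** *If every activation in $\Sigma$ is definable, then $\mathrm{VC}(\mathcal A)<\infty$ for each architecture $\mathcal A$ over $\Sigma$.*

### 3.2 Counting Patterns

Let $F:\mathbb R^r\times\mathbb R^m\to\mathbb R$ have finite range. A *pattern* of $F$ on $x_1,\dots,x_N$ is a vector $(F(w,x_1),\dots,F(w,x_N))$ with $w\in\mathbb R^r$. Let $\pi_F(N)$ be the largest number of patterns on any $N$ points.

**Theorem 2** *If $F$ is definable and has finite range, then $\pi_F(N)=O(N^{2^r-1})$.*

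### 3.3 Order-Minimality

A *run* of a function on $\mathbb R$ is a maximal interval on which it is constant. Single points count as intervals, so the runs partition the line. The next result is order-minimality in its uniform form.

**Theorem 3** *If $F:\mathbb R^n\times\mathbb R\to\mathbb R$ is definable and has finite range, then the number of runs of $F(z,\cdot)$ has a finite bound independent of $z$.*

Section 5 proves the three theorems in reverse order.

## 4 Some Facts on Analytic Fields

### 4.1 Standard Tools

Write $\mathbb R\{X\}$ for the ring of real power series converging near $0$. Throughout, $X$ is a finite tuple of variables and $Y$ is a single variable. Let $\mathfrak c=|\mathbb R|$. We quote only the following facts.

**(F1)** $\mathbb R\{X\}$ is a Noetherian local ring [19]. Thus, by Krull's intersection theorem [3], each ideal $J$ equals $\bigcap_k(J+\mathfrak n^k)$, where $\mathfrak n$ is the maximal ideal.

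**(F2)** If $g\in\mathbb R\{X,Y\}$, $g(0)=0$ and $\partial_Yg(0)\ne0$, then $g(X,\eta(X))=0$ for some $\eta\in\mathbb R\{X\}$ with $\eta(0)=0$ [19].

**(F3)** $\mathbf R$ has a $\mathfrak c^+$-saturated elementary extension $M$ [17]. In $M$, every finitely satisfiable set of formulas with at most $\mathfrak c$ parameters and at most $\mathfrak c^+$ variables is satisfiable.

**Lemma 4.1** Every $f=\sum_i f_i(X)Y^i\in\mathbb R\{X,Y\}$ can be written as a finite sum
$$f=\sum_{i<n}f_i(X)\,Y^i\,(1+h_i),\qquad h_i\in\mathbb R\{X,Y\},\quad h_i(0)=0 .$$

*Proof.* Choose $n$ so that $f_0,\dots,f_{n-1}$ generate the ideal of all the $f_i$ in $\mathbb R\{X\}$. Let $J$ be the ideal they generate in $\mathbb R\{X,Y\}$. The series $\sum_{i\ge n}f_iY^{i-n}$ lies in $J+(Y^k)$ for every $k$. By (F1) it equals $\sum_{i<n}f_ig_i$ for some convergent $g_i$. Take $h_i=Y^{n-i}g_i$. ∎

### 4.2 Fields of Pairs

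Fix $M$ as in (F3). An element of $M$ is *infinitesimal* if its absolute value is less than every positive real. A convergent series $f$ agrees near $0$ with an RA function, so it has a well-defined value $f(c)$ at each infinitesimal tuple $c$. Since $M$ is an elementary extension, $f(c)-f(0)$ is infinitesimal, and identities between convergent series remain true at infinitesimals.

We handle partial isomorphisms of $M$ through their graphs. These lie in the ring
$$P=M\times M,$$
which contains $\mathbb R$ diagonally. All functions act on $P$ coordinatewise. The statements "$x<y$" and "$x$ is infinitesimal" mean that the condition holds in *both* coordinates. For invertible $y$, write $x\prec y$ if $x/y$ is infinitesimal, and $x\sim y$ if $x/y-1$ is infinitesimal.

**Definition 4.2** An *analytic field* is a field $K$ with $\mathbb R\subseteq K\subseteq P$ which is totally ordered by $<$, is closed under rational powers of positive elements, and contains $f(c)$ for each convergent series $f$ and each infinitesimal tuple $c$ from $K$. It is *logarithmic* if it contains the logarithms of its positive elements. It is *closed* if it is logarithmic and $\exp K\subseteq K$. □

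Suppose $x\in P$ is comparable with every real and lies between two reals. Then $x$ differs by an infinitesimal from the real number $\sup\{\rho\in\mathbb R\mid\rho<x\}$. In particular, any finite list of elements $\lambda_i\in K$, not all zero, can be *normalized*: dividing by a member $\lambda$ of largest absolute value gives
$$\lambda_i/\lambda=\rho_i+c_i',$$
where the $\rho_i$ are real and not all zero, and the $c_i'\in K$ are infinitesimal.

Let $K$ be an analytic field and $a\in P$. We say that:

- $a$ *cuts* $K$ if, for each $\lambda\in K$, either $a<\lambda$ or $a>\lambda$;
- $a$ is *new* over $K$ if $a>0$ and, for each $\lambda\in K^\times$, either $a\prec\lambda$ or $\lambda\prec a$;
- $a$ is *immediate* over $K$ if it cuts $K$ and no $|a-p|$ with $p\in K$ is new.

**Lemma 4.3** If $a$ cuts $K$ and $|a|$ is not new, then $a\sim\mu$ for some $\mu\in K^\times$.

*Proof.* Take $\lambda\in K^\times$ for which both $a\prec\lambda$ and $\lambda\prec a$ fail. As $a/\lambda$ is comparable with every real, it is infinitesimally close to a real $\rho\neq0$. Put $\mu=\rho\lambda$. ∎

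### 4.3 Adjoining One Element

**Proposition 4.4** Let $a$ be new or immediate over an analytic field $K$. Put
$$G=\{\lambda a^q\mid\lambda\in K^\times,\ q\in\mathbb Q\}\ \text{ if $a$ is new},\qquad G=K^\times\ \text{ if $a$ is immediate}.$$
Then there is an analytic field $K\langle a\rangle$, containing $K$ and $a$, in which every nonzero element is $\sim$ to a member of $G$.

*Proof.* Let $E$ be the set of infinitesimals in $G\cup\{0\}$ if $a$ is new, and in $K+Ka$ if $a$ is immediate. Let $B$ be the ring of all values $f(e)$, where $f$ is a convergent series and $e$ is a tuple from $E$. Let $I$ be the ideal of those values for which $f(0)=0$. By substitution of series, a convergent series evaluated at elements of $I$ has its value in $B$, and $1+I$ is a group closed under rational powers. Set
$$L=\{0\}\cup G\cdot(1+I).$$
Then $K\subseteq L$ and $a\in L$. In the immediate case the latter holds because Lemma 4.3 gives $\mu\in K^\times$ with $a/\mu-1\in E$.

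*It suffices to prove $B\subseteq L$.* To see this, note that each $g\in G\setminus K$ satisfies $g\prec1$ or $g\succ1$, since $|\lambda|a^q=(|\lambda|^{1/q}a)^q$ for $q\ne0$. So for every $g\in G$, one of $g$ and $1/g$ lies in $B$. A sum of two elements of $L$ therefore lies in $G\cdot B$, and hence in $L$. Thus $L$ is a field. It is totally ordered because each member of $G$ is positive or negative, and it is closed under rational powers of positive elements. If $g(1+\varepsilon)\in L$ is infinitesimal, then $g\in E$, so $g(1+\varepsilon)\in I$. Hence convergent series take infinitesimal tuples of $L$ into $B\subseteq L$, and $K\langle a\rangle=L$ is as required.

Now let $y=f(e)\in B$. Below, $c$ and $c'$ denote infinitesimal tuples from $K$.

*Case 1: $a$ is new.* Choose $t=a^{1/N}$ so that the entries of $e$ involve only integer powers of $t$. Each entry outside $K$ is then $\pm(\alpha t)^k$ or $\pm(\gamma/t)^k$, with $k\ge1$ and with $\alpha$ or $\gamma$ a positive element of $K$. Put $u=\alpha t$ for the largest $\alpha$ that occurs, and $v=\gamma/t$ for the largest $\gamma$, using $0$ if none occurs. Then $u,v\in E$. Normalizing the list of $\alpha$'s and the list of $\gamma$'s shows that $y=\tilde f(c,u,v)$ for some convergent $\tilde f$.

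Sort the monomials $U^iV^j$ of $\tilde f$ according to whether $i\ge j$ or $i<j$. This gives
$$\tilde f(X,U,V)=f^+(X,UV,U)+Vf^-(X,UV,V).$$
Both $f^\pm$ converge: if $\tilde f$ converges absolutely with all radii $\delta$, use radius $\delta^2$ for the middle variable.

Since $uv$ is an infinitesimal of $K$, applying Lemma 4.1 to $f^+$ and $f^-$ in their last variable gives a finite sum
$$y=\sum_{k}\lambda_kt^k(1+\varepsilon_k),\qquad\lambda_k\in K,\quad\varepsilon_k\in I.$$
The exponents are distinct, those from $f^+$ being nonnegative and those from $f^-$ negative. If all $\lambda_k$ vanish, then $y=0$. Otherwise the nonzero $\lambda_kt^k$ are totally ordered by $\prec$, and factoring out the dominant one shows that $y\in G\cdot(1+I)$.

*Case 2: $a$ is immediate.* Call the members of $E\setminus K$ *coordinates*. By Lemma 4.3, each coordinate $t$ can be written as
$$t=\mu(1+s),\tag{1}$$
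where $\mu\in K^\times$ is infinitesimal and $s=t/\mu-1$ is again a coordinate.

If no entry of $e$ is a coordinate, then $y\in K$. Otherwise let $t$ be an entry in which the coefficient of $a$ has largest absolute value. Every entry equals $\alpha t+\gamma$ with $\alpha,\gamma\in K$ and $|\alpha|\le1$. Here $\alpha$ is a real plus an infinitesimal, and $\gamma$ must be infinitesimal. So, after changing $f$, we have $y=f(c,t)$.

We may assume $f(0,Y)\neq0$. Indeed, expand $f$ by Lemma 4.1. If all the $f_i(c)$ with $i<n$ vanish, then $y=0$. Otherwise normalize them to obtain
$$y/\lambda=\sum_{i<n}(\rho_i+c_i')\,t^i\,(1+h_i(c,t)).$$
The right side is a convergent series evaluated at $(c,c',t)$. Setting the variables for $c,c'$ to zero leaves a series whose order is the least $i$ with $\rho_i\ne0$. We replace $y$ by $y/\lambda$.

We now show $y\in L$ by induction on the order $d$ of $f(0,Y)$, for all $f,c,t$ at once. If $d=0$, then $y\in f(0)(1+I)\subseteq L$.

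Let $d\ge1$. By (F2) there is $\eta$ with $\eta(0)=0$ and $(\partial_Y^{d-1}f)(X,\eta(X))=0$. Replace $f$ by $f(X,\eta(X)+Y)$ and $t$ by the coordinate $t-\eta(c)$. This preserves $y$ and $d$, and removes the term in $Y^{d-1}$. After division by a nonzero real,
$$f=\sum_{i\le d-2}f_i(X)Y^i+Y^d(1+h(X,Y)),\qquad h(0)=0.$$
Substitute (1), and normalize the list consisting of the $f_i(c)\mu^i$ for $i\le d-2$ and of $\mu^d\ne0$:
$$y/\lambda=\sum_{i\le d-2}(\rho_i+c_i')(1+s)^i+(\rho_d+c_d')(1+s)^d\bigl(1+h(c,\mu+\mu s)\bigr).$$
The right side is a convergent series evaluated at $(c,c',\mu,s)$. Setting the variables for $c,c',\mu$ to zero leaves $Q(1+Y)$, where
$$Q(T)=\sum_{i\le d-2}\rho_iT^i+\rho_dT^d.$$
This polynomial is nonzero, has degree at most $d$, and has no term in $T^{d-1}$. It is therefore not divisible by $(T-1)^d$. So $Q(1+Y)$ has order less than $d$, and $y/\lambda\in L$ by induction. ∎

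### 4.4 Exponentials and Logarithms

An analytic field contains $e^\varepsilon$ and $\log(1+\varepsilon)$ for each of its infinitesimals $\varepsilon$. So it is logarithmic as soon as each positive element is $\sim$ to some $g$ such that $g$ and $\log g$ both lie in the field. We use this test three times.

**Lemma 4.5** Every logarithmic field is contained in a closed field.

*Proof.* By Zorn's lemma, enlarge the field to a maximal logarithmic field $K$. Suppose that $x\in K$ and $t=e^x\notin K$. Comparing $x$ with $\log\lambda$ for positive $\lambda\in K$ shows that $t$ cuts $K$.

If $t\sim\lambda\in K$, then $x-\log\lambda$ is an infinitesimal of $K$, and so $t=\lambda e^{x-\log\lambda}\in K$, a contradiction. Thus $t$ is new, by Lemma 4.3. But $\log(\lambda t^q)=\log\lambda+qx\in K$ for positive $\lambda\in K$. So $K\langle t\rangle$ is logarithmic, contradicting maximality. ∎

**Proposition 4.6** If $K$ is closed and $a$ cuts $K$, then some closed field contains $K$ and $a$.

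*Proof.* Put $a_0=a$. As long as $a_n$ is not immediate over $K$, choose $p_n\in K$ such that $t_n=|a_n-p_n|$ is new, and put $a_{n+1}=\log t_n$. This element again cuts $K$, because $t_n$ cuts $K$ and $\exp K\subseteq K$. We have
$$a_n=p_n\pm\exp(a_{n+1}).\tag{2}$$

If some $a_n$ is immediate, then $K\langle a_n\rangle$ is logarithmic. By Lemma 4.5 it lies in a closed field, and by (2) that field contains $a_{n-1},\dots,a_0$.

Otherwise the process never stops, and
$$\log t_n=p_{n+1}\pm t_{n+1}\qquad(n\ge0).\tag{3}$$
We need the following observation.

(∗) *If $t$ is new over $K$, $\mu\in K$, and $s\sim qt$ for a rational $q\ne0$, then $\mu+s$ is positive or negative, and $|\mu+s|>|q|t/2$.*

Indeed, either $\mu\prec t$ and $\mu+s\sim qt$, or $t\prec\mu$ and $\mu+s\sim\mu$.

If $t_{n+1}\prec1$, then (3) gives $t_n\sim\exp p_{n+1}\in K$, which is impossible. So $t_n\succ1$ for all $n\ge1$. For such $n$, (3) and (∗) give $t_{n+1}<2\log t_n\prec t_n$. Hence
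$$t_1\succ t_2\succ t_3\succ\cdots\succ1.$$

Consider a *monomial* $g=\lambda t_0^{q_0}\cdots t_n^{q_n}$, with $\lambda\in K$ positive and the $q_j$ rational. By (3),
$$\log g=\mu+\sum_{j\le n}\pm q_jt_{j+1}\quad\text{for some }\mu\in K.\tag{4}$$
Suppose some exponent is nonzero, and let $q_i$ be the first. The sum over $j$ is $\sim\pm q_it_{i+1}$. By (∗), $\log g$ lies above all reals or below all reals. Thus $g\succ1$ or $g\prec1$.

We can therefore define $K_0=K$ and $K_{n+1}=K_n\langle t_n\rangle$. Inductively, each positive element of $K_n$ is $\sim$ to a monomial in $t_0,\dots,t_{n-1}$. By the preceding paragraph $t_n$ is then new over $K_n$, so Proposition 4.4 continues the induction.

The analytic field $\bigcup_nK_n$ is logarithmic by (4), and it contains $a=p_0\pm t_0$. Apply Lemma 4.5. ∎

## 5 Proofs

### 5.1 The Order-Minimality Result

For a tuple $z$ from $P$, let $z'$ and $z''$ be its tuples of first and second coordinates. A finite tuple from a closed field lies in a closed subfield of size $\mathfrak c$, since Definition 4.2 involves only $\mathfrak c$ operations.

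**Lemma 5.1** If $z$ is a tuple from a closed field $K$, then $\Phi(z')\Leftrightarrow\Phi(z'')$ holds in $M$ for every formula $\Phi$.

*Proof.* First, $K$ is closed under each RA function. As $K$ is totally ordered, a tuple from $K$ lies in the relevant cube in both coordinates or in neither. Outside the cube the value is $0$. Inside, the tuple is $\rho+c$, with $\rho$ a real point of the cube and $c$ infinitesimal. The value is then the Taylor series at $\rho$ of the underlying analytic function, evaluated at $c$.

So every term in $z$ has its value in $K$, and the total order of $K$ gives the claim for atomic formulas. We proceed by induction on formulas, for all $K$ and $z$ at once. Boolean connectives are immediate.

Suppose $\Psi(z',a')$ holds for some $a'\in M$. We may assume $|K|=\mathfrak c$. We claim that, for some $a''$, a closed field contains $z$ and $(a',a'')$. This is clear if $a'$ is the first coordinate of an element of $K$. Otherwise impose on $a''$, for each $\lambda\in K$, the condition
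$$\lambda''<a''\ \text{ if }\lambda'<a',\qquad a''<\lambda''\ \text{ if }a'<\lambda'.$$
These conditions are finitely satisfiable, because $K$ is totally ordered and $M$ is densely ordered without endpoints. By (F3) they have a solution. Then $(a',a'')$ cuts $K$, and Proposition 4.6 proves the claim.

By induction $\Psi(z'',a'')$ holds. The reverse implication is symmetric. ∎

*Proof of Theorem 3.* Suppose there is no bound. Then, for every $k$, some $F(z,\cdot)$ is nonconstant on each of $k$ disjoint intervals. By (F3) there are $z\in M^n$ and $\mathfrak c^+$ pairwise disjoint intervals $[u_\xi,v_\xi]$ of $M$ with
$$F(z,u_\xi)\ne F(z,v_\xi).$$

The diagonal of $P$ is a closed field. Take a closed subfield $K$ of it, of size $\mathfrak c$, containing the pairs $(z_i,z_i)$. By cardinality, some $[u_\xi,v_\xi]$ contains no $\lambda$ with $(\lambda,\lambda)\in K$. The pair $(u_\xi,v_\xi)$ then cuts $K$.

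By Proposition 4.6 and Lemma 5.1, the tuples $(z,u_\xi)$ and $(z,v_\xi)$ satisfy the same formulas. But $F$ takes the same finitely many real values in $M$ as in $\mathbf R$, and "$F(z,u)=b$" is a formula for each such value $b$. This is a contradiction. ∎

### 5.2 The Counting Result

*Proof of Theorem 2.* We use induction on $r$, for all $m$ and $F$. For $r=0$ there is one pattern. For $r\ge1$, write $w=(v,u)$ with $v\in\mathbb R^{r-1}$ and $u\in\mathbb R$. We code finite sets of values by real numbers as needed.

By Theorem 3, the functions $F(v,\cdot,x)$ have boundedly many runs. The position of the run containing $u$ is definable: it is at least $j$ exactly when there are $u_1<\dots<u_j=u$ with $F(v,\cdot,x)$ nonconstant on each $[u_i,u_{i+1}]$. Appending this position to the value of $F$ cannot decrease $\pi_F$. So we may assume that every nonempty level set of $F(v,\cdot,x)$ is an interval.

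Let $k$ be the size of the range of $F$, and put
$$H(v,(x,y))=\{(F(v,u,x),F(v,u,y))\mid u\in\mathbb R\}.$$
This function is definable, has finite range, and has $r-1$ weights.

Fix $x_1,\dots,x_N$. As $w$ moves along a line $\{v\}\times\mathbb R$, each entry of the pattern changes at most $k-1$ times. So the line carries at most $kN$ patterns.

A vector $(b_1,\dots,b_N)$ is one of these patterns exactly when the sets $\{u\mid F(v,u,x_i)=b_i\}$ have a common point. Finitely many intervals have a common point as soon as every two of them do. The condition is therefore equivalent to
$$(b_i,b_j)\in H(v,(x_i,x_j))\quad\text{for all }i,j.$$
Thus the set of patterns on the line is determined by the pattern of $H(v,\cdot)$ on the $N^2$ points $(x_i,x_j)$. By induction,
$$\pi_F(N)\le kN\,\pi_H(N^2)=O\bigl(N^{1+2(2^{r-1}-1)}\bigr)=O(N^{2^r-1}).\qquad∎$$

### 5.3 The VC Result

*Proof of Theorem 1.* Let $F(w,x)$ be $1$ if $\beta_{\mathcal A}(w,x)>0$ and $0$ otherwise. This function is definable. If $\mathcal A$ shatters $N$ points, then $2^N\le\pi_F(N)$. By Theorem 2 this fails for all large $N$. ∎

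**Remark 5.2** The last argument applies to the truth value of any formula $\Phi(w,x)$, which gives Theorem 8 of [16]. Applied to $\beta_{\mathcal A}(w,x)>y$, with inputs $(x,y)$, it gives finite pseudo-dimension, which is Theorem 2 of [16]. □

**Remark 5.3** As in [16], no numerical bound on $\mathrm{VC}(\mathcal A)$ is obtained; the bound in Theorem 3 comes from compactness. More elaborate arguments lower the exponent in Theorem 2 to $r$; see [2]. □

## References

[1] Anderson, A., "Combinatorial bounds in distal structures," arXiv:2104.07769.

[2] Aschenbrenner, M., A. Dolich, D. Haskell, D. Macpherson, and S. Starchenko, "Vapnik-Chervonenkis density in some theories without the independence property, I," arXiv:1109.5438.

[3] Atiyah, M.F., and I.G. Macdonald, *Introduction to Commutative Algebra*, Addison-Wesley, 1969, Chapter 10.

[4] Bhardwaj, N., and L. van den Dries, "Analytic Ax-Kochen-Ersov theory with lifts of the residue field and value group," arXiv:2401.04094.

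[5] Bierstone, E., and P.D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS* **67** (1988): 5-42.

[6] Binyamini, G., O. Carmon, and D. Novikov, "Logarithmic-exponential preparation in sharply o-minimal structures," arXiv:2609.20668.

[7] Cluckers, R., L. Lipshitz, and Z. Robinson, "Real closed fields with nonstandard and standard analytic structure," arXiv:math/0610666.

[8] Collins, G.E., "Quantifier elimination for real closed fields by cylindrical algebraic decomposition," *Lecture Notes in Computer Science* **33** (1975): 134-183.

[9] Denef, J., and L. van den Dries, "$p$-adic and real subanalytic sets," *Annals of Math.* **128** (1988): 79-138.

[10] Didier, Y., and P. Peng, "O-minimality of restricted analytic field with exponentiation," exposé, École Normale Supérieure, 2025.

[11] Karpinski, M., and A. Macintyre, "Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks," *J. Comp. Syst. Sci.* **54** (1997): 169-176.

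[12] Knight, J.F., A. Pillay, and C. Steinhorn, "Definable sets in ordered structures II," *Trans. Amer. Math. Soc.* **295** (1986): 593-605.

[13] Kratsios, A., G. Cousins, H. Sáez de Ocáriz Borde, B.J. Kim, and S. Brugiapaglia, "Every feedforward neural network definable in an o-minimal structure has finite sample complexity," arXiv:2605.07097.

[14] Laskowski, M.C., "Vapnik-Chervonenkis classes of definable sets," *J. London Math. Soc.* (2) **45** (1992): 377-384.

[15] Lion, J.-M., and J.-P. Rolin, "Théorème de préparation pour les fonctions logarithmico-exponentielles," *Ann. Inst. Fourier* **47** (1997): 859-884.

[16] Macintyre, A., and E.D. Sontag, "Finiteness results for sigmoidal 'neural' networks," *Proc. 25th ACM Symp. Theory of Computing*, 1993.

[17] Marker, D., *Model Theory: An Introduction*, Springer, 2002, Section 4.3.

[18] Ressayre, J.-P., "Integer parts of real closed exponential fields," in *Arithmetic, Proof Theory, and Computational Complexity*, Oxford University Press, 1993.

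[19] Ruiz, J.M., *The Basic Theory of Power Series*, Vieweg, 1993.

[20] van den Dries, L., A. Macintyre, and D. Marker, "The elementary theory of restricted analytic fields with exponentiation," *Annals of Math.* **140** (1994): 183-205.

[21] van den Dries, L., and C. Miller, "On the real exponential field with restricted analytic functions," *Israel J. Math.* **85** (1994): 19-56.

[22] Wilkie, A.J., "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.* **9** (1996): 1051-1094.
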